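# Continuous Residual Criteria that are Unbiased under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider regression methods that minimize a functional of the residual distribution, assumed only to be continuous in some $L_r$-norm. We determine all such methods that are unbiased in the heteroscedastic location-scale model for every error with median zero, or for every error with mean zero. Centring the residual must never increase the functional. On centred residuals it must be a non-decreasing function of the mean absolute deviation (MAD) in the first case, and of the variance and the MAD in the second. The theorem extends to quantiles, expectiles and $L_p$-quantiles. For functionals of the absolute residual we also treat symmetric and symmetric uni-modal errors.

**Key words** Regression – Unbiasedness – Fisher consistency – Heteroscedasticity – Least squares – Least MAD – Expected shortfall

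## 1 Introduction

Tasche [17] calls a regression method unbiased if the true regression function minimizes its decision function when the response is disturbed by $H\eta$. Here the error $\eta$ is independent of the explanatory variables, and the factor $H>0$ may depend on them. He shows that least squares regression is unbiased for errors with mean zero, least MAD regression for errors with median zero, and least quantile regression [14] for errors with a continuous, symmetric, uni-modal density. He also observes that tolerance of arbitrary error shapes seems to conflict with tolerance of heavy tails. This raises the converse question: which other methods are unbiased for the same errors?

For decision functions that are expected losses, the answer comes from the theory of consistent scoring functions ([15], [8], [6], and [5] for regression). That theory uses linearity in the distribution. Many criteria of robust statistics and risk management are not linear, among them trimmed sums, M-scales, rank dispersions and the error measures of [12]. We know of no earlier converse for such criteria.

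Our main result (Theorem 1) answers the question for all $L_r$-continuous functionals of the residual distribution. No linearity, convexity, monotonicity, equivariance or differentiability is assumed. For errors with median zero, the MAD is the only solution on centred residuals, up to monotone transformations. For errors with mean zero one might expect the same of the variance. There is, however, a second solution, the MAD about the mean, and there is no third. Proposition 1 gives a condition that singles out each of the two. Proposition 2 shows that expected shortfalls and quantiles of the absolute residual play the corresponding part for symmetric and for symmetric uni-modal errors.

Sufficiency in Theorem 1 is elementary. Necessity is harder because a residual distribution can be split only into rescaled copies of one error, so that few pairs of distributions can be compared directly. We show that small changes of the regression function generate flows along which an unbiased criterion is constant. We then determine where the commutators of these flows lead. This strategy is borrowed from Chow's theorem [4]. The computation uses Wiener's Tauberian argument.

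## 2 Decision functions based on the residual distribution

Fix $r\in[1,\infty)$ and let $\mathcal L_r$ be the class of real random variables with finite $r$-th moment. The probability space is assumed rich enough for all the variables that we introduce.

**Definition 1** *A* criterion on $\mathcal L_r$ *is a map $\rho:\mathcal L_r\to\mathbb R$ such that $\rho(R)$ depends only on the law of $R$, and $\rho(R_n)\to\rho(R)$ whenever $\mathrm E|R_n-R|^r\to0$.*

The associated decision function is $d(Y,Z)=\rho(Y-Z)$. We write $\rho(f)$ for $\rho(R)$ if $R$ has density $f$.

**Definition 2** *A criterion $\rho$ is* unbiased for *a class $\mathcal C\subset\mathcal L_r$ if*
$$\rho(Z+H\eta)\ \ge\ \rho(H\eta)\tag{1}$$
*for every $\eta\in\mathcal C$ and every pair $(Z,H)$ that is independent of $\eta$, takes finitely many values, and satisfies $H>0$.*

*Remark 1* This is Definition 2 of [17] for linear regression with finite designs, $Z$ being the difference between the true and the fitted regression function. By continuity, (1) extends to all $Z,H\in\mathcal L_r$ with $H\ge0$ and $(Z,H)$ independent of $\eta$. We use this extension without further comment. □

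*Example 1 (Power losses)* Write $x_\pm=\max(\pm x,0)$, and let $x_\pm^0$ be the indicator of $\{\pm x>0\}$. For $p\ge0$, $\tau\in(0,1)$ and $r\ge p+1$, put
$$\psi(x)=\tau x_+^p-(1-\tau)x_-^p,\qquad \Psi(x)=\tau x_+^{p+1}+(1-\tau)x_-^{p+1},$$
$$A(R)=\mathrm E|R|^p,\qquad B(R)=\mathrm E\,\Psi(R).$$
Let $\mathcal C_{p,\tau}$ consist of those $R\in\mathcal L_r$ for which $z\mapsto B(R+z)$ is minimal at $0$. Every $R\in\mathcal L_r$ has a translate in $\mathcal C_{p,\tau}$.

For $p=0$, membership means $\mathrm P[R<0]\le\tau\le\mathrm P[R\le0]$. For $p>0$ it means $\mathrm E\,\psi(R)=0$, or equivalently
$$\mathrm E R_+^p=(1-\tau)A(R),\qquad \mathrm E R_-^p=\tau A(R).\tag{2}$$
Conditioning on $(Z,H)$ and using the homogeneity of $\Psi$, we see that $B$ is unbiased for $\mathcal C_{p,\tau}$. This is quantile regression [9] for $p=0$, expectile regression [11] for $p=1$, and the method of [3] in general. For $\tau=1/2$, the first two are least MAD and least squares regression. □

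*Example 2 (MAD about the mean)* The criterion $\mathrm E|R-\mathrm ER|+|\mathrm ER|$ is unbiased for errors with mean zero. Indeed, with $Z'=Z-\mathrm EZ$, independence gives
$$\mathrm E|Z'+H\eta|\ \ge\ \mathrm E[\operatorname{sign}(\eta)(Z'+H\eta)]\ =\ \mathrm E|H\eta|.\qquad\square$$

## 3 The unbiased criteria for means, quantiles and $L_p$-quantiles

We need a way to pass from local to global comparisons without differentiating $\rho$. Let $U$ be a relatively open subset of a closed affine subspace of a Banach space, and let $\rho:U\to\mathbb R$ be continuous. For $f\in U$, let $K(f)$ be the set of all limits of $(f_n-f)/t_n$, where $t_n\downarrow0$, $f_n\in U$ and $\rho(f_n)\ge\rho(f)$. This is a closed cone. The following lemma is a form of the flow invariance theorem of [2] and [10].

**Lemma 1** *If $V$ is Lipschitz on $U$ and $V(f)\in K(f)$ for all $f\in U$, then $\rho$ is non-decreasing along every solution of $\gamma'=V(\gamma)$ in $U$.*

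*Proof* Let $\gamma:[0,T]\to U$ be a solution and $C>0$ a Lipschitz constant. Choose $\delta>0$ so small that the closed $\delta e^{CT}$-neighbourhood of $\gamma$ in the affine subspace lies in $U$. Let $M$ exceed the supremum of $\|V\|$ there. Consider the closed set of pairs $(t,f)$ with
$$0\le t\le T,\qquad \|f-\gamma(t)\|\le\delta(e^{Ct}-1),\qquad \rho(f)\ge\rho(\gamma(0)).$$
Order it by $(t,f)\le(t',f')$ if $\|f'-f\|\le M(t'-t)$. Chains have upper bounds by completeness, so there is a maximal pair $(t,f)$.

Suppose that $t<T$, and take $f_n=f+t_nV(f)+o(t_n)$ with $\rho(f_n)\ge\rho(f)$. For large $n$,
$$\|f_n-\gamma(t+t_n)\|\le(1+Ct_n)\,\delta(e^{Ct}-1)+o(t_n)\le\delta(e^{C(t+t_n)}-1).$$
This contradicts maximality. Hence $t=T$, and we let $\delta\to0$. □

We can now state the main result.

**Theorem 1** *Let $p\ge0$, $\tau\in(0,1)$ and $r\ge p+1$. A criterion $\rho$ on $\mathcal L_r$ is unbiased for $\mathcal C=\mathcal C_{p,\tau}$ if and only if the following two conditions hold.*

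*(i) $\rho(R+z)\ge\rho(R)$ for all $R\in\mathcal C$ and $z\in\mathbb R$.*

*(ii) There is a function $G$, non-decreasing in each argument, such that for all $R\in\mathcal C$*
$$\rho(R)=\begin{cases}G\big(B(R)\big),&0\le p<1,\\ G\big(A(R),B(R)\big),&p\ge1.\end{cases}$$

*Remark 2*

(i) For errors with median zero, condition (ii) says that $\rho$ is a function of $\mathrm E|R|$. For errors with mean zero, it is a function of $\mathrm E|R|$ and $\mathrm ER^2$.

(ii) If the model has an intercept, condition (i) says that centring the residual is an optimal choice of it. Condition (ii) then describes the objective for all remaining parameters.

(iii) The exponent $r$ may be arbitrarily large, and the continuity assumption becomes weaker as $r$ grows. □

*Proof of Theorem 1* Assume (i) and (ii). Given $\eta\in\mathcal C$ and $(Z,H)$, choose $c$ with $R=Z-c+H\eta\in\mathcal C$. By Example 1, $H\eta\in\mathcal C$ and $B(R)\ge B(H\eta)$.

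Suppose that $p\ge1$ and $\eta\ne0$. Put $\lambda_\pm=\mathrm E\,\eta_\mp^{p-1}$ if $p>1$, and $\lambda_+=\mathrm P[\eta\le0]$, $\lambda_-=\mathrm P[\eta>0]$ if $p=1$. The convex function
$$z\ \mapsto\ \lambda_+\mathrm E(\eta+z)_+^p+\lambda_-\mathrm E(\eta+z)_-^p\tag{3}$$
is minimal at $0$. Conditioning on $(Z,H)$ and using (2), we obtain $A(R)\ge A(H\eta)$. This is trivial for $\eta=0$. In all cases, therefore, $\rho(Z+H\eta)\ge\rho(R)\ge\rho(H\eta)$.

Conversely, let $\rho$ be unbiased. Then (i) is the case of constant $Z$ and $H=1$. To prove (ii), we first work with a special class of densities.

Fix $m>r+1$ and put $w(x)=(1+|x|)^{-m}$ and $\|g\|=\sup|g|/w$. Note that $w*w\le Cw$. Write $\langle\varphi,g\rangle=\int\varphi g$. The *spectrum* of $g$ is the support of $\hat g(t)=\int e^{-itx}g(x)\,dx$. For $\omega>0$, let $\mathcal X$ be the space of real continuous functions $g$ with $\|g\|<\infty$, spectrum in $[-\omega,\omega]$, and $g'=o(w)$ at infinity.

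On functions with spectrum in $[-\omega,\omega]$, differentiation $\partial$ is convolution with a fixed Schwartz function. It is therefore bounded and preserves the property of being $o(w)$. Thus $\mathcal X$ is a Banach space, and translation by $z$ is the operator $e^{-z\partial}$.

For $h\ge1$, the dilation $D_hg(x)=h^{-1}g(x/h)$ maps $\mathcal X$ into itself, with norm at most $h^{m-1}$. The operators $S_h=h^{-p}D_h$ satisfy
$$S_hS_u=S_{hu},\qquad \partial S_h=h^{-1}S_h\partial,\qquad \langle\psi,S_hg\rangle=\langle\psi,g\rangle.\tag{4}$$
We apply Lemma 1 on
$$U=\{f\in\mathcal X:\ \langle1,f\rangle=1,\ \langle\psi,f\rangle=0,\ \inf f/w>0\}.$$
The elements of $U$ are densities of variables in $\mathcal C$. Since $m>r+1$, the criterion is continuous on $U$.

**Lemma 2** *For $h,u>1$ and $n\ge1$, let*
$$L_n^{h,u}=\Big(\prod_{j=0}^{n-1}(h^{-j}S_h-1)\Big)S_u\,\partial^n .$$
*Then $Lf\in K(f)$ for every $f\in U$ and every $L$ in the linear span of these operators.*

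*Proof of Lemma 2* Let $\mathfrak g$ be the set of bounded operators $L$ on $\mathcal X$ such that $\pm Lf\in K(f)$ for all $f\in U$. For $L\in\mathfrak g$, Lemma 1 shows that $\rho(e^{tL}f)$ is constant as long as $e^{tL}f$ stays in $U$. For $L,N\in\mathfrak g$,
$$e^{tL}e^{tN}f=f+t(L+N)f+O(t^2),$$
$$e^{tL}e^{tN}e^{-tL}e^{-tN}f=f+t^2(LN-NL)f+O(t^3).$$
Hence $\mathfrak g$ is a vector space that is closed under commutators.

We claim that $L=(S_{h_1}-S_{h_2})\partial$ belongs to $\mathfrak g$ for all $h_1,h_2\ge1$. Let $f\in U$. For small $\varepsilon>0$, the equation
$$f=(1-2\varepsilon)g+\varepsilon D_{h_1}g+\varepsilon D_{h_2}g$$
has a unique solution $g\in\mathcal X$, and $g\to f$ as $\varepsilon\to0$. Integrating against $1$ and $\psi$ gives $\langle1,g\rangle=1$ and $\langle\psi,g\rangle=0$. So $g\in U$ for small $\varepsilon$.

Let $\eta$ have density $g$, and let $(Z,H)$ take the values
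$$(0,1),\qquad(-t\,h_1^{1-p}/\varepsilon,\ h_1),\qquad(t\,h_2^{1-p}/\varepsilon,\ h_2)$$
with probabilities $1-2\varepsilon,\varepsilon,\varepsilon$. Then $H\eta$ has density $f$. By (4), the density of $Z+H\eta$ is $f+tLg+O(t^2)$ as $t\to0$, and $\langle\psi,Lg\rangle=0$.

The derivative of $z\mapsto\langle\psi,e^{-z\partial}f\rangle$ at $0$ is $\int f\,d\psi>0$. Adding a constant of order $t^2$ to $Z$ therefore brings the density of $Z+H\eta$ into $U$. By (1), $Lg\in K(f)$. Letting $\varepsilon\to0$ gives $Lf\in K(f)$, and exchanging $h_1$ and $h_2$ proves the claim.

In particular, $L_1^{h,u}$ and $N=(S_h-1)\partial$ belong to $\mathfrak g$. By (4),
$$L_n^{h,u}N=L_{n+1}^{h,u},\qquad NL_n^{h,u}=u^{-1}L_{n+1}^{h,u}.$$
Since $u\ne1$, induction gives $L_n^{h,u}\in\mathfrak g$ for all $n$. □

The next lemma identifies the directions obtained in this way. Put $\varphi(x)=|x|^p$ if $p>0$ and $\varphi(x)=\log|x|$ if $p=0$, and let $\Phi=(1,\psi,\varphi,\Psi)$.

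**Lemma 3** *Let $f\in U$ and $t_0>0$ satisfy $\hat f(t_0)\ne0$. If $\xi$ is a real Schwartz function with spectrum in $(-t_0,t_0)$ and $\langle\Phi,\xi\rangle=0$, then $\xi\in K(f)$.*

*Proof of Lemma 3* By Lemma 2, it suffices to show that $\xi$ lies in the closed span of the functions $L_n^{h,u}f$. All these functions are $o(w)$. Let $\Lambda$ be a signed Radon measure with $\int w\,d|\Lambda|<\infty$ that annihilates them. By the theorems of Hahn–Banach and Riesz, we have to show that $\Lambda(\xi)=0$.

*Step 1.* The function $v_n(u)=\Lambda(S_u\partial^nf)$ is continuous on $[1,\infty)$. With $E_hv(u)=v(hu)$, our assumption reads
$$\prod_{j=0}^{n-1}(h^{-j}E_h-1)\,v_n=0\quad\text{on }(1,\infty).$$
Divide by $(\log h)^n$ and let $h\downarrow1$. In the sense of distributions,
$$u^nv_n^{(n)}=\prod_{j=0}^{n-1}\Big(u\frac{d}{du}-j\Big)v_n=0.$$
Thus $v_n$ is a polynomial of degree less than $n$. Since $v_n(u)=O(u^{m-1-p})$, its degree is also at most $d=\lfloor m-1-p\rfloor$.

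*Step 2.* Consider complex functions $g$ with $\|g\|<\infty$ and spectrum in $[-\omega,\omega]$. Call $g$ *good* if $u\mapsto\Lambda(S_ug')$ is a polynomial of degree at most $d$ on $[1,\infty)$. The good functions form a closed subspace, which by (4) is invariant under $D_h$ for $h\ge1$. By Step 1, this subspace contains $f$ and all its derivatives, hence all its translates. By Fubini's theorem and $w*w\le Cw$, it contains $\kappa*D_hf$ whenever $\kappa=O(w)$ and $h\ge1$.

We show that every Schwartz function $\theta$ with spectrum in $(-t_0,t_0)$ is good. Fix $t_1\in(-t_0,t_0)$. Put $F=D_hf$, with $h=t_0/|t_1|$ if $t_1\ne0$ and $h=1$ otherwise. Then $\hat F(t_1)\ne0$. Choose a Schwartz function $k$ with $\hat k=1$ on $[-1,1]$, and let
$$k_\delta(x)=\delta e^{it_1x}k(\delta x),\qquad a=k_\delta-k_\delta*F/\hat F(t_1).$$
As $\delta\to0$,
$$|\hat F(t_1)|\,\|a\|_1\le\int|F(y)|\,\|k-k(\cdot-\delta y)\|_1\,dy\ \to\ 0 .$$
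Fix $\delta$ with $\|a\|_1<1$. If $x=y_1+\dots+y_n$, then $|y_i|\ge|x|/n$ for some $i$. Therefore
$$\|a^{*n}\|\le n^{m+1}\|a\|\,\|a\|_1^{n-1}\ \to\ 0.$$
If the spectrum of $\theta$ also lies in $[t_1-\delta,t_1+\delta]$, then $\theta-\theta*a^{*n}$ has Fourier transform $\hat\theta\,\big(1-(1-\hat F/\hat F(t_1))^n\big)$. It is thus of the form $\kappa*F$ with $\kappa=O(w)$, and so is good. Hence its limit $\theta$ is good. A partition of unity gives the general case.

*Step 3.* For $\theta$ as in Step 2, write $\Lambda(S_u\theta')=\sum_{j=0}^du^j\chi_j(\theta)$. By Lagrange interpolation, each $\chi_j$ is continuous in $\theta$. By (4),
$$\chi_j(D_h\theta)=h^{p-1+j}\chi_j(\theta),\qquad h\ge1.$$
As a functional of $\hat\theta$, then, $\chi_j$ is a homogeneous distribution on $(-t_0,t_0)$. It extends by scaling to one on $\mathbb R$.

We use the following facts [7]. Homogeneous distributions on $\mathbb R$ are tempered and have homogeneous Fourier transforms. Those of degree $s>-1$ are spanned by $x_+^s$ and $x_-^s$. Those of degree $-1$ are spanned by $\delta_0$ and $\mathrm{p.v.}\,1/x$.

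So we may regard $\chi_j$ as a homogeneous distribution of degree $p-1+j\le m-2$, and
$$\Lambda(\theta')=\sum_{j=0}^d\langle\chi_j,\theta\rangle.\tag{5}$$
Equation (5) extends to all $g\in\mathcal X$ with spectrum in $(-t_0,t_0)$. To see this, apply it to $g(x)e(\varepsilon x)$, where $e$ is a Schwartz function with compact spectrum and $e(0)=1$, and use dominated convergence as $\varepsilon\to0$.

*Step 4.* For large $u$ we may take $g=D_u\partial^{n-1}f$ in (5). This gives
$$v_n(u)=\sum_{j=0}^du^j\langle\chi_j,\partial^{n-1}f\rangle.$$
By Step 1, $\langle\chi_j,f\rangle=0$ for $j\ge1$, and $\langle\chi_j,f'\rangle=0$ for $j\ge2$.

Let $j\ge2$, and write $\chi_j=b\,x_+^s+c\,x_-^s$ with $s=p-1+j\ge1$. The two equations become
$$b\langle x_+^s,f\rangle+c\langle x_-^s,f\rangle=0,\qquad b\langle x_+^{s-1},f\rangle-c\langle x_-^{s-1},f\rangle=0.$$
All four integrals are positive, so $\chi_j=0$.

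Next, $\chi_1$ has degree $p$ and annihilates $f$. It is therefore a multiple of $\psi$, and hence of $\Psi'$. Finally, $\chi_0$ is a linear combination of $\psi'$ and $\varphi'$.

Since $\langle1,\xi\rangle=0$, we have $\xi=\theta'$ for a Schwartz function $\theta$ with the same spectrum. Integration by parts in (5), together with $\langle\Phi,\xi\rangle=0$, yields $\Lambda(\xi)=0$. □

We now return to arbitrary laws.

**Lemma 4** *Let $R_0,R_1\in\mathcal C$ satisfy $B(R_0)=B(R_1)$ and, if $p>0$, also $A(R_0)=A(R_1)$. Then $\rho(R_0)=\rho(R_1)$.*

*Proof of Lemma 4* There are variables $R_{i,n}\to R_i$ in $\mathcal L_r$, each with finitely many values and none of them zero, such that
$$\mathrm E\,\psi(R_{i,n})\to0,\qquad \mathrm E\,\Phi(R_{1,n})-\mathrm E\,\Phi(R_{0,n})\to0.\tag{6}$$
For $p>0$, any such approximation satisfies (6). For $p=0$, first choose approximations with $\mathrm P[R_{i,n}<0]=\tau$. Then reduce the larger of the two values $\mathrm E\log|R_{i,n}|$ to the smaller, by moving an arbitrarily small part of one positive atom towards zero.

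Convolve these laws with sufficiently narrow Schwartz probability densities of compact spectrum. Such densities are obtained by squaring a real Schwartz function of compact spectrum and rescaling. The resulting densities $g_{i,n}$ still satisfy (6) and approximate $R_i$ in $\mathcal L_r$.

Convolving $w$ with one such density, normalizing and translating, we also obtain a density $g_*$ with compact spectrum, $g_*\asymp w$, $g_*'=o(w)$ and $\langle\psi,g_*\rangle=0$. The four components of $\Phi$ are linearly independent, so there are real Schwartz functions $e_1,\dots,e_4$ of compact spectrum that are biorthogonal to them.

Fix $\varepsilon\in(0,1)$. By (6), there are coefficients $c_{ij}$, tending to zero as $n\to\infty$, such that
$$\tilde f_i=(1-\varepsilon)g_{i,n}+\varepsilon g_*+\sum_jc_{ij}e_j$$
satisfy $\langle1,\tilde f_i\rangle=1$, $\langle\psi,\tilde f_i\rangle=0$ and $\langle\Phi,\tilde f_1-\tilde f_0\rangle=0$. Take $n\ge1/\varepsilon$ so large that the last sum is bounded in modulus by $\varepsilon g_*/3$.

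Choose $t_0$ such that $(-t_0,t_0)$ contains the spectra of $\tilde f_0$ and $\tilde f_1$. Then choose a real Schwartz function $e_0$ of compact spectrum with
$$\hat e_0(t_0)\ne0,\qquad\langle1,e_0\rangle=\langle\psi,e_0\rangle=0,\qquad|e_0|\le\varepsilon g_*/3,$$
and put $f_i=\tilde f_i+e_0$. For large $\omega$, the segment from $f_0$ to $f_1$ lies in the relatively open set $\{f\in U:\hat f(t_0)\ne0\}$. On this set, Lemma 3 applies to $\xi=\pm(f_1-f_0)$. Lemma 1 for these constant fields gives $\rho(f_0)=\rho(f_1)$. As $\varepsilon\to0$, we have $\rho(f_i)\to\rho(R_i)$. □

Continuing the proof of Theorem 1, suppose first that $p=0$. By Lemma 4, $\rho=G(B)$ on $\mathcal C$. Let $R\in\mathcal C$ and let $\sigma$ be an independent fair sign. The function $t\mapsto\min_cB(R+t\sigma-c)$ is continuous, starts at $B(R)$, and is unbounded. Hence (1) shows that $G$ is non-decreasing.

Now let $p>0$, so that $\rho=G(A,B)$ on $\mathcal C$. We first find the domain of $G$. Given a non-zero $R\in\mathcal C$, replace it on each of $\{R>0\}$ and $\{R\le0\}$ by the constant that preserves the moments (2). By Jensen's inequality, $B$ does not increase. For a two-point variable in $\mathcal C$ with $A=1$, the value of $B$ is a continuous function of $\mathrm P[R>0]$ that tends to infinity at $0$ and at $1$. Let $\eta_*$ attain its minimum $b_*$. By scaling, $(A,B)$ maps $\mathcal C\setminus\{0\}$ into
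$$\Gamma=\{(a,b):\ a>0,\ b\ge b_*a^{1+1/p}\}.$$
Every $(a,b)\in\Gamma$ is attained by $H_{a,b}\,\eta_*$, where $H_{a,b}$ equals $b/(b_*a)$ with probability $a(b_*a/b)^p$ and is zero otherwise. This law depends continuously on $(a,b)$, so $G$ is continuous on $\Gamma$. In the interior of $\Gamma$ we have $\mathrm P[H_{a,b}=0]>0$.

Let $W\ne0$ be a finitely valued variable, independent of $\eta_*$, with $\eta_*+W\in\mathcal C$. Put $\Delta_A=A(\eta_*+W)-1$ and $\Delta_B=B(\eta_*+W)-b_*$. Strict convexity of $\Psi$ gives $\Delta_B>0$.

Fix $h>0$ and an interior point $(a,b)$. For small $\varepsilon$, start from $H_{a-\varepsilon h^p,\ b-\varepsilon b_*h^{p+1}}$ and change the value $0$ to $h$ on an event of probability $\varepsilon$. For the resulting factor $H$, we have $(A,B)(H\eta_*)=(a,b)$. Let $Z=hW$ on that event and $Z=0$ elsewhere, with $W$ independent of everything else. Then $Z+H\eta_*\in\mathcal C$, and (1) gives
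$$G(a+\varepsilon h^p\Delta_A,\ b+\varepsilon h^{p+1}\Delta_B)\ \ge\ G(a,b).\tag{7}$$
Thus the cone $K(a,b)$ formed with $G$ contains $(\Delta_A,h\Delta_B)$ for every $h>0$. Being closed, it contains $(0,1)$ and $(\Delta_A,0)$.

Take $W=t\sigma-c$, where $c\in[-t,t]$ centres $\eta_*+t\sigma$. For large $t$ we have $\Delta_A>0$. By Lemma 1 and continuity, $G$ is non-decreasing in both arguments on $\Gamma$.

If $p<1$, consider (3) with $\eta=\eta_*$ and positive weights that make its derivative vanish at $0$. This function is strictly concave near $0$, so it has a strict local maximum there. By (2), $\Delta_A<0$ for small $t>0$. Hence $G$ is also non-increasing in $a$, and so depends on $b$ alone.

Finally, (1) with $\eta=0$ shows that $\rho(0)$ is the minimum of $\rho$. This proves (ii) and completes the proof of Theorem 1. □

The following example shows that heteroscedasticity is essential for the theorem.

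*Example 3* Let $s\ge1$ and let $R'$ be an independent copy of $R$. Consider
$$\big(\mathrm E|R-\mathrm ER|^s\big)^{1/s}+|\mathrm ER|\qquad\text{and}\qquad \mathrm E|R-R'|+|\mathrm ER|.$$
The second criterion corresponds to rank regression with Wilcoxon scores. By Jensen's inequality, both satisfy (1) for errors with mean zero when $H$ is constant.

Under heteroscedasticity, the first is unbiased for these errors only if $s=1$ or $s=2$. Otherwise $1,x,x^2,x^s$ are linearly independent on $(0,\infty)$, so condition (ii) fails already for symmetric laws. The second is not unbiased. Indeed, $\mathrm E|R-R'|=2\int F(1-F)\,dx$ is strictly concave in the distribution function $F$, so it cannot be constant on the convex level sets of $(A,B)$. □

## 4 Least squares, least MAD and least quantile regression

For errors with mean zero, Theorem 1 leaves two basic solutions. One tolerates infinite variances. The other tolerates errors whose shape, and not only whose scale, depends on the explanatory variables. This gives an exact form to the trade-off noticed in [17].

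**Proposition 1**

*(i) Let $1\le r<2$, and let $\rho$ be a criterion on $\mathcal L_r$ that is unbiased for all errors with mean zero. Then, on variables with mean zero, $\rho$ is a non-decreasing function of $\mathrm E|R|$.*

*(ii) Let $r\ge2$, and let $\rho$ be a criterion on $\mathcal L_r$ such that $\rho(R+Z)\ge\rho(R)$ whenever $Z$ is finitely valued and $\mathrm E[R\,|\,Z]=0$. Then, on variables with mean zero, $\rho$ is a non-decreasing function of $\mathrm ER^2$.*

*Proof* Theorem 1 applies with $p=1$ and $\tau=1/2$, in case (i) after restriction to $\mathcal L_2$. We use the notation of its proof and fix an interior point $(a,b)$ of $\Gamma$.

(i) Let $b'>b$. In $H_{a,b}$, change the value $0$ to $h$ on an event of probability $(b'-b)/(b_*h^2)$. As $h\to\infty$, the resulting residual converges to $H_{a,b}\,\eta_*$ in $\mathcal L_r$, while $(A,B)\to(a,b')$. Thus $G(a,b)=G(a,b')$. Continuity extends the conclusion to $\mathcal L_r$.

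(ii) Let $\zeta$ equal $2$ with probability $1/3$ and $-1$ otherwise. In the construction leading to (7), use two events of probability $\varepsilon$ in place of one, with residual laws $\zeta$ and $-\zeta$. Adjust the remaining part so that $(A,B)=(a,b)$. Add $z\in(0,1)$ on the first event and $-z$ on the second. The mean stays zero, and $(A,B)$ changes by $\varepsilon(-2z/3,\ z^2)$. Letting $z\to0$ gives $(-1,0)\in K(a,b)$. By Lemma 1, $G$ does not depend on $a$. □

Symmetric errors admit many more unbiased criteria. Denote the $\alpha$-quantile by $q_\alpha$ and the expected shortfall by $\mathrm{ES}_\alpha=(1-\alpha)^{-1}\int_\alpha^1q_u\,du$. The next result rests on the familiar decomposition into mean preserving spreads [13].

**Proposition 2** *Let $\rho$ be a criterion on $\mathcal L_r$ that depends only on the law of $|R|$.*

*(i) $\rho$ is unbiased for all symmetric errors if and only if $\rho(R)\le\rho(R')$ whenever $\mathrm{ES}_\alpha(|R|)\le\mathrm{ES}_\alpha(|R'|)$ for all $\alpha\in(0,1)$.*

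*(ii) If $\rho$ is unbiased for all symmetric uni-modal errors, then $\rho(R)\le\rho(R')$ for all symmetric uni-modal $R,R'$ such that $q_\alpha(|R|)\le q_\alpha(|R'|)$ for all $\alpha\in(0,1)$. Conversely, $\rho$ is unbiased for these errors if this implication holds for all $R,R'\in\mathcal L_r$.*

*Proof* The ordering in (i) is equivalent to $\mathrm E(|R|-x)_+\le\mathrm E(|R'|-x)_+$ for all $x\ge0$ ([16], Section 4.A). Sufficiency in (i) follows because $z\mapsto\mathrm E(|z+h\eta|-x)_+$ is convex and even. Sufficiency in (ii) follows from Anderson's inequality [1], $\mathrm P[|z+h\eta|\le x]\le\mathrm P[|h\eta|\le x]$, and is essentially Theorem 1 of [17].

For necessity, let $\eta$ be a fair sign in case (i) and uniform on $(-1,1)$ in case (ii). We may write $R=H\eta$ and $R'=H'\eta$ with $H,H'\ge0$, using Khinchin's representation in case (ii). Put
$$u(x)=\mathrm E(H-x)_+\ \text{ in case (i)},\qquad u(x)=\mathrm P[|R|>x]\ \text{ in case (ii)},$$
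and define $\tilde u$ in the same way from $R'$. The hypothesis is $u\le\tilde u$.

We first reduce to a finite grid of mesh $\delta$. Let $N$ be a grid point, and replace $H$ by $\min(H,N)$ rounded down. On $\{H'>N\}$, replace $H'$ by its conditional arithmetic mean in case (i) and its conditional harmonic mean in case (ii). This leaves $\tilde u$ unchanged on $[0,N]$. Then round $H'$ up. In case (ii), replace any value $0$ of either factor by $\delta$. These operations preserve $u\le\tilde u$ at the grid points, and their effect in $\mathcal L_r$ vanishes as $N\to\infty$ and $\delta\to0$.

Let $\pi_j$ be the unit mass at $j\delta$ in case (i), and Lebesgue measure on $[0,j\delta]$ in case (ii). The laws $\mu$ of $|R|$ and $\mu'$ of $|R'|$ are now finite non-negative combinations of the $\pi_j$. If $\mu=\sum n_j\pi_j$, then $u(x)=\sum n_j(j\delta-x)_+$ in both cases. Taking second differences gives
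$$\mu'-\mu=c_0(\pi_1-\pi_0)+\sum_{j\ge1}c_j(\pi_{j-1}-2\pi_j+\pi_{j+1}),\tag{8}$$
where $c_j=(\tilde u(j\delta)-u(j\delta))/\delta\ge0$, and $c_0=0$ in case (ii).

Choosing $Z=\delta$ on part of $\{H=j\delta\}$ replaces a multiple of $\pi_j$ by the same multiple of $(\pi_{j-1}+\pi_{j+1})/2$ if $j\ge1$. In case (i) with $j=0$, it replaces a multiple of $\pi_0$ by that multiple of $\pi_1$.

Mix both $\mu$ and $\mu'$, with weight $\varepsilon$, with a fixed law whose relevant coefficients $n_j$ are all positive. By (8), the segment between the two mixtures can be divided into finitely many steps, each produced by a single pair $(Z,H)$. By (1), $\rho$ does not decrease along these steps. Let $\varepsilon\to0$. □

Theorem 1 also bears on the discussion of Lord's paradox in [17]. A translation invariant measure of variability satisfies condition (i) automatically. Among those continuous on $\mathcal L_r$ with $r\ge2$, the ones that never decrease when a signal is added to a heteroscedastic error with mean zero are therefore exactly the non-decreasing functions of the variance and the MAD about the mean.

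## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.
2. H. Brezis. On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.*, 23:261–263, 1970.
3. Z. Chen. Conditional $L_p$-quantiles and their application to the testing of symmetry in non-parametric regression. *Statist. Probab. Lett.*, 29:107–115, 1996.
4. W.-L. Chow. Über Systeme von linearen partiellen Differentialgleichungen erster Ordnung. *Math. Ann.*, 117:98–105, 1939.
5. T. Dimitriadis, T. Fissler, and J. Ziegel. Characterizing M-estimators. arXiv:2208.08108, 2022.
6. T. Fissler and J. F. Ziegel. Order-sensitivity and equivariance of scoring functions. arXiv:1711.09628, 2017.
7. I. M. Gel'fand and G. E. Shilov. *Generalized Functions, Volume 1*. Academic Press, New York, 1964.
8. T. Gneiting. Making and evaluating point forecasts. *J. Amer. Statist. Assoc.*, 106:746–762, 2011.
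9. R. Koenker and G. Bassett. Regression quantiles. *Econometrica*, 46:33–50, 1978.
10. R. H. Martin. Differential equations on closed subsets of a Banach space. *Trans. Amer. Math. Soc.*, 179:399–414, 1973.
11. W. K. Newey and J. L. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 55:819–847, 1987.
12. R. T. Rockafellar, S. Uryasev, and M. Zabarankin. Risk tuning with generalized linear regression. *Math. Oper. Res.*, 33:712–729, 2008.
13. M. Rothschild and J. E. Stiglitz. Increasing risk: I. A definition. *J. Econom. Theory*, 2:225–243, 1970.
14. P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, New York, 1987.
15. L. J. Savage. Elicitation of personal probabilities and expectations. *J. Amer. Statist. Assoc.*, 66:783–801, 1971.
16. M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, New York, 2007.
17. D. Tasche. Unbiasedness in least quantile regression. Preprint, Technische Universität München, 2001.
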